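\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\Cv}{\mathbf{C}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Rl}{\mathcal{R}_{\mathrm{lin}}}
\newcommand{\Kc}{\mathcal{K}}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{New Bounds and Exact Sum-Capacities for Distributed Index Coding Beyond Four Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed index coding is considered for an arbitrary number $n$ of messages. The sum-rate outer bound of Liu, Sadeghi, Arbabjolfaei, and Kim is strengthened to an explicit bound that holds for all side information and all link capacities. A linear coding scheme is then given for link capacities of product form. When all $2^n-1$ servers have equal links, the scheme shows that the normalized linear broadcast rate of every problem exceeds its centralized value by at most one, and this constant is best possible. With equal links, the sum-capacity is found in closed form for disjoint cycles of a common length, and for problems of girth $g$ in which $g-1$ messages lie on every cycle. It is also found, up to a relative error $O(n^{-1/2})$, for every problem obtained from a four-message problem by replacing the messages with cliques. On suitable disjoint cliques, the scheme beats the sum-rate of distributed composite coding by a factor of at least $4/3-o(1)$ with equal links, and by a factor of at least $\sqrt n/8$ with another choice of links.
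\end{abstract}

\section{Introduction}\label{sec:intro}

In index coding, which originates with Birk and Kol \cite{BK}, a server broadcasts to receivers that each want one message and already know some of the others. In the distributed version, first considered by Ong, Ho, and Lim \cite{OHL}, each of several servers holds only some of the messages. Sadeghi, Arbabjolfaei, and Kim \cite{SAK} formulated the model with one server per subset of messages and solved it for three messages. Liu, Sadeghi, Arbabjolfaei, and Kim \cite{LSAK17} proved an explicit outer bound on the sum-rate. By comparing this and related bounds with composite coding, they found the sum-capacity of 213 of the 218 four-message problems with equal links.

Li, Ong, and Johnson \cite{LOJ} improved composite coding through cooperation among servers. The strongest general bounds known to us are those of \cite{LSAK20}, which settle the equal-link sum-capacity of all 218 problems. These bounds are linear programs whose size grows at least exponentially with the number of messages. Exact results for many messages are available for special arrangements, such as certain two-server problems \cite{AAR}. In a related model where the receivers act as servers, Porter and Wootters \cite{PW} showed that linear codes lose at most a factor of two against a central server.

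This paper aims to determine the sum-capacity beyond four messages, which requires progress on both bounds. For the outer bound, Theorem~\ref{thm:outer} contains \cite[Theorem~2]{LSAK17}, needs no hypothesis on the side information, and can be strictly tighter. For the inner bound, Theorem~\ref{thm:inner} turns an arbitrary arrangement of subspaces into a distributed code, provided that the link capacities have product form. It implies that, with equal links, distributing the messages raises the linear broadcast rate of any problem by at most one (Corollary~\ref{cor:one}).

We then obtain the exact equal-link sum-capacity of two infinite families (Theorems~\ref{thm:cycles} and~\ref{thm:girth}). Theorem~\ref{thm:groups} treats problems in which each message is replaced by a clique and the capacity is shared equally by the servers holding a prescribed number of messages of each clique. It characterizes the linear sum-capacity in general, and the sum-capacity when there are at most four cliques. In the latter case it also gives the sum-capacity asymptotically when all servers have equal links. Finally, Theorem~\ref{thm:gap} shows that the inner bound of \cite{LSAK20} can fall short of ours by an unbounded factor.

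We write $[n]=\{1,\ldots,n\}$ and let $N$ be the family of nonempty subsets of $[n]$. For $L\subseteq[n]$, we put $\overline L=[n]\setminus L$, $x(L)=(x_i:i\in L)$, and $R(L)=\sum_{i\in L}R_i$. Also, $a^+=\max\{a,0\}$.

\section{System Model and Problem Setup}\label{sec:model}

We use the model of \cite{SAK,LSAK17}. The messages $X_1,\ldots,X_n$ are independent, and $X_i$ is uniform on $\{0,1\}^{t_i}$. Server $J\in N$ broadcasts an $r_J$-bit function $Y_J$ of $X(J)$ over a link of capacity $C_J$. Receiver $i$ estimates $X_i$ from $Y=(Y_J:J\in N)$ and $X(A_i)$, where $A_i\subseteq[n]\setminus\{i\}$. Its interfering messages are $B_i=[n]\setminus(A_i\cup\{i\})$.

A pair $(\Rv,\Cv)$ is achievable if, for each $\epsilon>0$, some code with error probability at most $\epsilon$ and some $r$ satisfy $t_i\ge rR_i$ for all $i$ and $r_J\le rC_J$ for all $J$. For fixed $\Cv$, the capacity region is the closure of the set of achievable $\Rv$. The sum-capacity is the largest $R([n])$ in it, and the symmetric capacity is the largest common rate. Rates and capacities add when codes are used side by side.

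A code is \emph{linear} if it has zero error and all its encoders are linear over one finite field $\F$, a symbol counting as $\log_2|\F|$ bits. Restricting to such codes defines the linear capacity region. We speak of \emph{unit links} if $C_J=1$ for all $J\in N$. The \emph{centralized} problem has $C_{[n]}=1$ and no other link. We sometimes include a dummy server $\emptyset$, which sends nothing.

The side information graph has an arc $i\to j$ whenever $j\in A_i$. All cycles are directed, and a clique is a set with arcs in both directions between any two members. The \emph{closure} $\cl(L)$ is obtained from $L$ by repeatedly adding any $i$ for which $A_i$ is already included. Thus $\cl(L)=[n]$ exactly when $L$ meets every cycle. We put $U=\cl(\emptyset)$. No cycle meets $U$.

In converse proofs, $o(r)$ denotes a term whose ratio to $r$ vanishes with $\epsilon$. Fano's inequality gives $H(X_i|Y,X(A_i))\le(\epsilon+h_2(\epsilon))t_i$, where $h_2$ is the binary entropy function. Hence $t_i=O(r)$, and by iteration
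\begin{equation}\label{eq:fano}
H\bigl(X(\cl(L))\,\big|\,Y,X(L)\bigr)=o(r),\qquad L\subseteq[n].
\end{equation}

\section{Linear Coding for the Centralized Case}\label{sec:central}

A \emph{polymatroid} on $[m]$ is a nondecreasing submodular set function $f$ with $f(\emptyset)=0$. We write $f(v)=f(\{v\})$ and $f(v|K)=f(K\cup\{v\})-f(K)$.

\begin{definition}
A \emph{linear rank function} is a polymatroid of the form $f(K)=\frac1d\dim\sum_{v\in K}E_v$, where $E_1,\ldots,E_m$ are subspaces of $\F^d$.
\end{definition}

The function $f$ does not change if we extend $\F$ or take a direct sum of copies of the arrangement.

A centralized linear code transmits a sum of linear images of the messages. Receiver $i$ can decode exactly when its own map is injective and its image meets the sum of the interfering images only in zero \cite{MCJ}. The rates of such a code therefore satisfy
\begin{equation}\label{eq:central}
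R_i\le f(i|B_i),\qquad i\in[n],
\end{equation}
for some linear rank function $f$. In the distributed case we will also need $f(i)$ to be larger than $R_i$. The next lemma provides this extra room to all messages at a single shared cost.

\begin{lemma}\label{lem:pad}
Let $f$ be a linear rank function and let $\delta\ge0$ be rational. Then $f_\delta(K)=(f(K)+\delta)/(1+\delta)$, $K\neq\emptyset$, defines a linear rank function, and $f_\delta(v|K)\ge f(v|K)/(1+\delta)$.
\end{lemma}
\begin{IEEEproof}
Take copies so that $\delta d$ is an integer, and replace each $E_v$ by $E_v\oplus\F^{\delta d}\subseteq\F^d\oplus\F^{\delta d}$. The inequality follows from the formula for $f_\delta$.
\end{IEEEproof}

\section{Coding for the Distributed Case}\label{sec:inner}

\subsection{Existing Distributed Composite Coding Scheme}

For later comparison we recall the inner bound of \cite[Section~III]{LSAK20}, which includes those of \cite{SAK,LSAK17,LOJ}. Each $K\in N$ is assigned a composite rate $S_K\ge0$. Receiver $i$ selects a family of servers $P_i$ and a decoding set $\Delta_i\subseteq\overline{A_i}$, with $R_i=0$ unless $i\in\Delta_i$. We say that $i$ \emph{sees} $K$ if $K$ is contained in a member of $P_i$. Let $\Kc_i$ consist of the sets $K\not\subseteq A_i$ that $i$ sees. The rates must satisfy
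\begin{align}
R(L)&\le\sum_{K\in\Kc_i:\ K\subseteq\Delta_i\cup A_i,\ K\cap L\ne\emptyset}S_K, && L\subseteq\Delta_i,\label{eq:cc1}\\
\sum_{K\in\mathcal M}S_K&\le\sum_{J\in P_i:\ J\text{ contains a member of }\mathcal M}C_J, && \mathcal M\subseteq\Kc_i,\label{eq:cc2}
\end{align}
for all $i$. In the full scheme, the link capacities are divided among all choices of $(P_i,\Delta_i)_{i\in[n]}$ and the resulting rates are added.

\subsection{Aligned Coding}

We begin with a special case that has a very short solution.

\begin{example}
Suppose that a centralized code for one-bit messages sends the parities of $\gamma$ sets $K_1,\ldots,K_\gamma$. For each $J\subseteq[n]$, take a fresh bit of every message. Let each of the servers $J,\,J\triangle K_1,\ldots,J\triangle K_\gamma$ send the parity of the fresh bits that it holds. Adding the first parity to each of the others reproduces the centralized code. In total, each server sends $\gamma+1$ bits and each message has $2^n$ bits. The same shift by a subset appears in two-server private information retrieval \cite{CGKS}.
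\end{example}

This argument relies on each message being a single bit. To handle general linear codes, we work in a product signal space with one coordinate per group of messages. Such spaces are familiar from interference alignment \cite{ST,CJ}. The use of a transfer matrix $(I-M)^{-1}$ with generic entries follows \cite{KM}.

Partition $[n]$ into groups $Q_1,\ldots,Q_m$. The link capacities have \emph{product form} if
\begin{equation}\label{eq:product}
C_J=\prod_{v=1}^m\nu_v(J\cap Q_v),\qquad J\subseteq[n],
\end{equation}
where each $\nu_v$ is a rational probability distribution on the subsets of $Q_v$. Unit links, scaled by $2^{-n}$, have this form for every partition. For $i\in Q_v$, let
\[
D_i=Q_v\setminus A_i,\qquad \hat B_i=\{u\ne v:Q_u\not\subseteq A_i\}.
\]

\begin{theorem}\label{thm:inner}
Assume \eqref{eq:product} and let $f$ be a linear rank function on $[m]$. A tuple $\Rv$ lies in the linear capacity region if, for all $v\in[m]$ and $i\in Q_v$,
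\begin{align}
R(D_i)&\le f(v|\hat B_i),\label{eq:in1}\\
R(L)&\le f(v)\sum_{K\subseteq Q_v:\ K\cap L\ne\emptyset}\nu_v(K),\qquad L\subseteq D_i.\label{eq:in2}
\end{align}
\end{theorem}

\begin{IEEEproof}
We may assume that $\Rv$ is rational. Let $E_1,\ldots,E_m\subseteq\F^d$ represent $f$. Let $\Omega_v$ be a finite multiset of subsets of $Q_v$ with empirical distribution $\nu_v$. After taking copies of the arrangement, $\ell_a=R_ad|\Omega_v|$ is an integer for all $a\in Q_v$.

Put $\Omega=\Omega_1\times\cdots\times\Omega_m$. The transmission is a function $y\colon\Omega\to\F^d$, whose value at $\omega$ is sent by server $\omega_1\cup\cdots\cup\omega_m$. Server $J$ thus sends $C_Jd|\Omega|$ symbols. A \emph{$v$-line} is a subset of $\Omega$ obtained by fixing all coordinates except $\omega_v$. Message $a\in Q_v$ consists of $\ell_a$ symbols for each $v$-line, which makes $R_ad|\Omega|$ symbols in all.

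\emph{Local maps.} For $a\in Q_v$ we choose a linear map $\Lambda_a\colon\F^{\ell_a}\to E_v^{\Omega_v}$ whose outputs vanish at every $\omega_v$ not containing $a$. We require the joint map $(\Lambda_a:a\in D_i)$ to be injective for every $i\in Q_v$.

To see that this is possible, fix a basis of $E_v$ and treat all permitted matrix entries as indeterminates. For $L\subseteq D_i$, condition \eqref{eq:in2} reads
\[
\sum_{a\in L}\ell_a\le\dim E_v\cdot|\{\omega_v\in\Omega_v:\omega_v\cap L\neq\emptyset\}|.
\]
This is Hall's condition for matching the columns of the joint map to distinct permitted rows. So for each $i$ some minor using all these columns is a nonzero polynomial. Over a large enough extension of $\F$, we fix values at which none of these minors vanishes.

\emph{Encoding.} Let $M_v\colon(\F^d)^{\Omega_v}\to E_v^{\Omega_v}$, $v\in[m]$, be linear maps to be chosen below. Write $\tilde M_v$ and $\tilde\Lambda_a$ for the maps that apply $M_v$ and $\Lambda_a$ separately on each $v$-line. On $(\F^d)^\Omega$, define
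\[
T=I-\sum_{u=1}^m\tilde M_u,\qquad T_v=I-\sum_{u\ne v}\tilde M_u .
\]
Assuming that every $T_v$ is invertible, transmit
\begin{equation}\label{eq:code}
y=\sum_{v=1}^mT_v^{-1}\sum_{a\in Q_v}\tilde\Lambda_ax_a .
\end{equation}
For $u\ne v$, the coordinate $\omega_v$ is constant on each $u$-line. Hence $T_v$, and therefore $T_v^{-1}$, is block diagonal with respect to the value of $\omega_v$. It follows that $T_v^{-1}\tilde\Lambda_ax_a$ vanishes wherever $a\notin\omega_v$. So each server can compute its part of \eqref{eq:code}.

\emph{Decoding.} Since $T=T_v-\tilde M_v$, we have
\begin{equation}\label{eq:align}
Ty=\sum_{v=1}^m\bigl(I-\tilde M_vT_v^{-1}\bigr)\sum_{a\in Q_v}\tilde\Lambda_ax_a .
\end{equation}
The $v$th term lies in $E_v^\Omega$, because both $\tilde\Lambda_a$ and $\tilde M_v$ map into this space.

Fix $i\in Q_v$ and let $Z=\sum_{u\in\hat B_i}E_u$. Receiver $i$ computes \eqref{eq:align}, subtracts the contributions of the messages it knows, and reduces modulo $Z^\Omega$. What remains is
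\[
\Phi_i\,x(D_i)=\bigl(I-\tilde M_vT_v^{-1}\bigr)\sum_{a\in D_i}\tilde\Lambda_ax_a \pmod{Z^\Omega}.
\]
It suffices to make every $\Phi_i$ injective.

\emph{Choice of the maps $M_v$.} First consider only the receiver $i$ fixed above. Let $E'$ be a complement of $E_v\cap Z$ in $E_v$, so that $\dim E'=d\,f(v|\hat B_i)$. By \eqref{eq:in1}, $\sum_{a\in D_i}\ell_a\le|\Omega_v|\dim E'$. Hence some endomorphism $\Psi$ of $E_v^{\Omega_v}$ sends the image of $(\Lambda_a:a\in D_i)$ injectively into $(E')^{\Omega_v}$. Take $M_u=0$ for $u\neq v$, and let $M_v$ agree with $I-\Psi$ on $E_v^{\Omega_v}$. Then $T_v=I$ and $\Phi_i$ is injective.

Now regard the entries of $M_1,\ldots,M_m$ as indeterminates. The matrix $(\det T_v)\Phi_i$ has polynomial entries. By the preceding paragraph, one of its minors using all columns is a nonzero polynomial. Each $\det T_v$ is also nonzero, as it equals one at the origin. Over a large enough extension of $\F$, these finitely many polynomials are simultaneously nonzero at some point. At that point every receiver decodes.
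\end{IEEEproof}

Let $\beta$ be the reciprocal of the centralized linear symmetric capacity. Let $\beta_{\rm d}$ be $2^n$ divided by the linear symmetric capacity with unit links. These are the two linear broadcast rates. If each server simply runs the centralized code on the messages it holds, one gets $\beta_{\rm d}\le2\beta$. Theorem~\ref{thm:inner} makes the loss additive.

\begin{corollary}\label{cor:one}
For any side information, if $\Rv$ lies in the centralized linear capacity region, then $2^n\Rv/(1+\max_iR_i)$ lies in the linear capacity region with unit links. In particular,
\[
\beta\le\beta_{\rm d}\le\beta+1 .
\]
\end{corollary}
\begin{IEEEproof}
By continuity, we may assume that $\Rv$ is rational and satisfies \eqref{eq:central}. With $\delta=\max_iR_i$, Lemma~\ref{lem:pad} gives $f_\delta(i|B_i)\ge R_i/(1+\delta)$ and $f_\delta(i)\ge2R_i/(1+\delta)$. Apply Theorem~\ref{thm:inner} with $Q_i=\{i\}$ and $\nu_i$ uniform on $\{\emptyset,\{i\}\}$, and scale by $2^n$. Taking $R_i=1/\beta$ gives $\beta_{\rm d}\le\beta+1$. The bound $\beta\le\beta_{\rm d}$ holds because a central server can run all the encoders.
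\end{IEEEproof}

The constant one cannot be lowered. A single clique has $\beta=1$ and $\beta_{\rm d}=2$, since only $2^{n-1}$ servers hold a given message. Corollary~\ref{cor:sym} below shows that it is best possible for every integer value of $\beta$.

\section{Outer Bounds}\label{sec:outer}

We first restate \cite[Theorem~2]{LSAK17} in graph terms. If $V$ is a smallest set meeting every cycle, and $V$ is itself acyclic, then
\begin{equation}\label{eq:old}
R([n])\le\sum_{J\in N}C_J+\sum_{J:\ J\cap V\ne\emptyset,\ J\not\subseteq U\cup V}C_J .
\end{equation}
Here each server is counted once or twice. We remove the hypothesis on $V$ and allow fractional coefficients. To this end, fix a partition of $[n]$ into acyclic sets, called \emph{blocks}. The partition into singletons is always admissible.

\begin{definition}
Let $\pi$ be an ordering of the blocks, and let $W^-$ be the union of the blocks preceding a block $W$. We call $W$ \emph{decodable} if $W\subseteq\cl(W^-)$. For a server $J$ meeting $W$, we say that $\pi$ \emph{covers} $(J,W)$ if $W$ is decodable or $W$ is the last block that $J$ meets.
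\end{definition}

\begin{definition}
A \emph{schedule} is a family of random orderings $(\pi_\tau)_{\tau\ge0}$ whose distribution changes at only finitely many values of $\tau$, together with a number $\theta_J\ge0$ for each server. Its coefficients are
\[
c_{J,W}=\int_0^{\theta_J}\Pr\{\pi_\tau\text{ covers }(J,W)\}\,d\tau,\qquad
\mu_J=\theta_J+\sum_{W:\ W\cap J\ne\emptyset}(1-c_{J,W})^+ .
\]
\end{definition}

Averaging over random orderings is a known device, used for instance for locally recoverable codes \cite{TB}. Here the ordering may vary with $\tau$, and each server has its own stopping time $\theta_J$.

\begin{theorem}\label{thm:outer}
For any side information, link capacities, partition into blocks, and schedule, every $\Rv$ in the capacity region satisfies
\[
R([n])\le\sum_{J\in N}\mu_JC_J .
\]
\end{theorem}

\begin{IEEEproof}
List the servers in nondecreasing order of $\theta_J$, and let $Y_{<J}$ denote the outputs of the servers before $J$. Define
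\[
h_{J,W}=H\bigl(Y_J\,\big|\,Y_{<J},X(\overline W)\bigr).
\]
Then $0\le h_{J,W}\le r_J$, and $h_{J,W}=0$ if $J\cap W=\emptyset$. Since $W$ is acyclic, $\cl(\overline W)=[n]$, and \eqref{eq:fano} gives
\begin{equation}\label{eq:total}
\sum_Jh_{J,W}=H(Y|X(\overline W))\ge rR(W)-o(r).
\end{equation}

Fix an ordering $\pi$ and an initial segment $P$ of the list of servers, with outputs $Y_P$. By the chain rule,
\begin{equation}\label{eq:chain}
\sum_{J\notin P}r_J\ge H(Y|Y_P)=\sum_WI\bigl(X(W);Y\,\big|\,Y_P,X(W^-)\bigr).
\end{equation}
If $W$ is decodable, then by \eqref{eq:fano} its term is, up to $o(r)$,
\[
H(X(W)|Y_P,X(W^-))\ge H(X(W)|Y_P,X(\overline W))\ge H(Y|Y_P,X(\overline W))=\sum_{J\notin P}h_{J,W}.
\]
Otherwise, let $P'$ consist of the servers outside $P$ whose last block is $W$. As $Y_{P'}$ is a function of $X(W^-\cup W)$, the term of $W$ is at least
\[
H(Y_{P'}|Y_P,X(W^-))\ge\sum_{J\in P'}h_{J,W}.
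\]
The last step expands along the list of servers and adds conditioning. It uses that every member of $P$ precedes every member of $P'$.

Substituting both cases in \eqref{eq:chain}, we get
\[
\sum_{J\notin P}r_J\ge\sum_{J\notin P}\ \sum_{W:\ \pi\text{ covers }(J,W)}h_{J,W}-o(r).
\]
Take $\pi=\pi_\tau$ and $P=\{J:\theta_J\le\tau\}$, average over $\pi_\tau$, and integrate over $0\le\tau\le\max_J\theta_J$. This yields
\[
\sum_J\theta_Jr_J\ge\sum_{(J,W):\ J\cap W\neq\emptyset}c_{J,W}h_{J,W}-o(r).
\]
For each such pair, add the inequality $(1-c_{J,W})^+r_J\ge(1-c_{J,W})h_{J,W}$. By \eqref{eq:total}, $\sum_J\mu_Jr_J\ge rR([n])-o(r)$. Dividing by $r$ and letting $\epsilon\to0$ completes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor:parts}
If $\overline U$ is partitioned into $g\ge2$ parts, each of which meets every cycle, then
\[
R([n])\le\sum_{J\in N}C_J+\frac1{g-1}\sum_{J\text{ meets at least two parts}}C_J .
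\]
\end{corollary}
\begin{IEEEproof}
Each part is acyclic, since it avoids another part. Use the parts as blocks, together with $U$ if it is nonempty. At all times, put $U$ first and the parts in uniformly random order. Every block except the first of the parts is decodable. If $J$ meets at most one part, all its pairs are always covered, and $\theta_J=1$ gives $\mu_J=1$. Otherwise each pair is covered with probability at least $(g-1)/g$, and $\theta_J=g/(g-1)$ gives $\mu_J=g/(g-1)$.
\end{IEEEproof}

For $V\ne\emptyset$, the bound \eqref{eq:old} is the case $g=2$ with parts $V$ and $\overline{U\cup V}$. For $V=\emptyset$, it is Theorem~\ref{thm:outer} with a single block.

\begin{example}
Consider $(1|4),(2|3),(3|1,2),(4|1,2,3)$ with unit links, where $(i|\cdot)$ lists $A_i$. This is Problem 148, left open in \cite{LSAK17} and settled in \cite{LSAK20}. Use singleton blocks and the orderings $4123$, $3214$, $1234$, $3412$ on consecutive intervals of length $1/2$. Their decodable messages are $\{1,3\}$, $\{2,4\}$, $\{3,4\}$, and $\{1,2\}$, respectively. We can take $\mu_J=\theta_J$ equal to $1$ for the singletons and for $\{1,2\}$, equal to $3/2$ for $\{1,3\},\{2,4\},\{3,4\}$, and equal to $2$ for the other seven servers. The sum is the tight value $23.5$, whereas \eqref{eq:old} gives $24$.
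\end{example}

Theorem~\ref{thm:outer} uses only Shannon-type inequalities. We do not claim that it improves on the linear program of \cite{LSAK20} with the finest server grouping, which has a number of variables doubly exponential in $n$. Its advantage is that it can be evaluated for all $n$, as we do next.

\section{Capacity Results}\label{sec:capacity}

\subsection{Disjoint Cycles}

\begin{theorem}\label{thm:cycles}
Let the side information graph consist of $m$ disjoint cycles $Q_1,\ldots,Q_m$, all of length $k\ge2$. Suppose that $C_J$ depends only on $(|J\cap Q_1|,\ldots,|J\cap Q_m|)$. Then the sum-capacity is $\sum_J\mu_JC_J$, where
\[
\mu_J=\begin{cases}\dfrac{k}{k-1}&\text{if $|J\cap Q_v|\ge2$ for some $v$},\\[3mm]
\dfrac{k|J|}{(k-1)|J|+1}&\text{otherwise.}\end{cases}
\]
With unit links, it equals
\[
\frac{k}{k-1}\bigl(2^{mk}-(k+1)^m\bigr)+\sum_{s=1}^m\binom ms\frac{s\,k^{s+1}}{(k-1)s+1}.
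\]
\end{theorem}

\begin{IEEEproof}
For the converse, use singleton blocks. At all times, list the cycles one after another in uniformly random order, and order each cycle uniformly and independently. A message is decodable unless it is first in its cycle. So every pair is covered with probability at least $(k-1)/k$. If $J$ consists of $s$ messages from distinct cycles, a given one of them is last in $J$ with probability $1/s$, independently of its position in its cycle. The covering probability is then at least
\[
\frac{k-1}k+\frac1{ks}=\frac1{\mu_J}.
\]
Theorem~\ref{thm:outer} with $\theta_J=\mu_J$ gives the bound.

For achievability, treat each type $(j_1,\ldots,j_m)$ of server separately, with its total capacity scaled to one. These capacities have product form, with $\nu_v$ uniform on the $j_v$-subsets of $Q_v$. Each $D_i$ has $k-1$ elements.

Suppose that $j_v\ge2$ for some $v$. Take $E_v=\F$ and all other subspaces zero. Give rate $1/(k-1)$ to the messages of $Q_v$ and rate zero to the rest. Then \eqref{eq:in1} holds. A random $j_v$-subset misses a given set of size $l\le k-1$ with probability at most
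\[
\frac{(k-l)(k-l-1)}{k(k-1)}\le1-\frac l{k-1},
\]
which gives \eqref{eq:in2}. The sum-rate is $k/(k-1)$.

Otherwise $j_v=1$ for $s$ of the cycles and $j_v=0$ for the rest. Let $d=(k-1)s+1$. Split $\F^d$ into one common dimension and $k-1$ private dimensions for each of the $s$ cycles. For these cycles, let $E_v$ be the sum of the common and the private part, and give each message rate $1/d$. For the others, use the zero subspace and rate zero. On the $s$ cycles we have $f(v|\hat B_i)\ge(k-1)/d$, and the right side of \eqref{eq:in2} equals $(k/d)(|L|/k)=|L|/d$. Theorem~\ref{thm:inner} gives the sum-rate $ks/d$.
\end{IEEEproof}

Table~\ref{tab} lists some values. The first two columns are Problems 47 and 46 of \cite{LSAK17}.

\begin{table}[ht]
\centering
\caption{Sum-capacity of $m$ disjoint cycles of length $k$ with unit links.}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
$(m,k)$&$(1,4)$&$(2,2)$&$(1,5)$&$(2,3)$&$(3,2)$&$(4,2)$\\\hline
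Bound \eqref{eq:old}&22&24&46&108&112&480\\\hline
Sum-capacity&$56/3$&$70/3$&37.5&88.8&108&463.6\\\hline
\end{tabular}
\end{table}

\subsection{Cycles with Common Messages}

\begin{theorem}\label{thm:girth}
Suppose that the shortest cycle has length $g$ and that at least $g-1$ messages lie on every cycle. With unit links, the sum-capacity is
\[
2^n-1+\frac{2^n-2^{n-g+1}}{g-1}-2^{|U|}.
\]
\end{theorem}

\begin{IEEEproof}
Take $g-1$ of the common messages as singleton parts and the rest of $\overline U$ as a last part. The last part meets every cycle, because cycles have at least $g$ vertices. Exactly $2^n-2^{n-g+1}-(g-1)2^{|U|}$ servers meet two or more parts. Corollary~\ref{cor:parts} gives the converse.

Every vertex of $\overline U$ has an arc into $\overline U$. It therefore has a path within $\overline U$ to some cycle, and hence to the common messages. So we can number the messages in such a way that $[g]$ is a shortest cycle, $\overline U=[\kappa]$ with $\kappa=n-|U|$, and each $b$ with $g<b\le\kappa$ knows an earlier message. Then for $g\le b\le\kappa$, every receiver in $[b]$ knows another message in $[b]$.

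There are $2^{n-g}(2^g-g-1)$ servers with at least two messages in $[g]$. By Theorem~\ref{thm:cycles} with $m=1$, they deliver a sum-rate of $g/(g-1)$ per server.

Next, fix $b$ with $g<b\le\kappa$. For each $a<b$, there are $2^{n-b}$ servers whose two smallest elements are $a$ and $b$. Take fresh message parts $z_1,\ldots,z_b$, each of rate $2^{n-b}$, and let these servers jointly send $z_a+z_b$. Each receiver in $[b]$ knows one of the parts and so recovers all of them. The sum-rate delivered exceeds the capacity used by $2^{n-b}$.

All remaining servers send fresh parts uncoded. The total is
\[
2^n-1+\frac{2^{n-g}(2^g-g-1)}{g-1}+\sum_{b=g+1}^{\kappa}2^{n-b}.
\]
The last sum is $2^{n-g}-2^{|U|}$, which gives the stated value.
\end{IEEEproof}

In particular, for unit links and $|V|=1$, the bound \eqref{eq:old} is tight for every $n$ whenever there is a cycle of length two.

\subsection{Problems with Groups of Messages}

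Start from any problem on $[m]$, with interfering sets $B_v$. Replace each message $v$ by a clique $Q_v$ of $k_v$ messages. A receiver in $Q_v$ knows every other message except those in the groups $Q_u$, $u\in B_v$. We consider two choices of links.
\begin{itemize}
\item[(A)] A total capacity of one is shared equally by all servers that hold exactly $j_v\ge1$ messages of each $Q_v$. Here we put $p_v=j_v/k_v$ and $\eta_v=0$.
\item[(B)] Every server has capacity $2^{-n}$. Here we put $p_v=1/2$ and $\eta_v=1/(4\sqrt{k_v})$.
\end{itemize}
Let $\Rc$ be the set of nonnegative tuples $(\rho_1,\ldots,\rho_m)$ such that
\begin{equation}\label{eq:lp}
\rho_v\le\min\{f(v|B_v),\ p_vf(v)\},\qquad v\in[m],
\end{equation}
for some polymatroid $f$ with $f([m])\le1$. Let $\Rl$ be the closure of the corresponding set for linear rank functions. The first term of \eqref{eq:lp} is the usual polymatroidal constraint (see \cite{SAK}), and the second accounts for the servers. The linear program describing $\Rc$ has $O(2^m)$ variables, whatever the group sizes.

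\begin{theorem}\label{thm:groups}
In both cases (A) and (B), the following hold.
\begin{enumerate}
\item If $\rho\in\Rl$, then the tuple with $R_i=\rho_v$ for $i\in Q_v$ lies in the linear capacity region.
\item If $\Rv$ lies in the capacity region, then the tuple $\rho_v=(R(Q_v)/k_v-\eta_v)^+$ lies in $\Rc$. If $\Rv$ lies in the linear capacity region, this tuple lies in $\Rl$.
\item If $m\le4$, then $\Rl=\Rc$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part 1 is Theorem~\ref{thm:inner} with $D_i=\{i\}$ and $\hat B_i=B_v$.

For part 2, let $f(K)=\frac1rH(Y|X(\bigcup_{u\notin K}Q_u))$. This is a polymatroid with $f([m])\le1$. For a linear code, it is a linear rank function multiplied by a factor of at most one. For $i\in Q_v$,
\[
rR_i-o(r)\le I(X_i;Y|X(A_i))\le I(X(Q_v);Y|X(A_i\setminus Q_v))=rf(v|B_v).
\]
Next, order the servers arbitrarily and let $e_J=H(Y_J|Y_{<J},X(\overline{Q_v}))$. Then $e_J\le rC_J$ and $\sum_Je_J=rf(v)$. For $i\in Q_v$, the chain rule gives $rR_i-o(r)\le H(Y|X(\overline{\{i\}}))\le\sum_{J\ni i}e_J$. Summing over $i\in Q_v$, we get
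\[
rR(Q_v)-o(r)\le\sum_J|J\cap Q_v|\,e_J\le rk_vp_vf(v)+r\sum_JC_J\bigl(|J\cap Q_v|-k_vp_v\bigr)^+ .
\]
In case (A), the last sum is zero. In case (B), it is half the mean absolute deviation of a binomial variable of variance $k_v/4$, and so is at most $\sqrt{k_v}/4$. Divide by $rk_v$ and let $\epsilon\to0$. Since $\Rc$ and $\Rl$ are closed, part 2 follows.

For part 3, we may add dummy elements to $f$ and work on $[4]$. We use the classification of polymatroids on four elements \cite{MS,HRSV}. Each of them is a nonnegative combination of 41 fixed polymatroids. Of these, 35 are dimension functions of subspace arrangements, which can be taken over a common finite field. The other six are the permutations of the function $w$ that equals $2$ on singletons, $3$ on the five pairs other than $\{3,4\}$, and $4$ on all other nonempty sets.

There are at most four sets $B_v$, so one of these five pairs differs from all of them. Raise $w$ from $3$ to $4$ on that pair. This preserves $w(v)$ and $w([4])$, and it does not decrease any $w(v|B_v)$. Up to symmetry, the pair is $\{1,2\}$ or $\{1,3\}$. In terms of a basis $b_1,\ldots,b_4$ over any field, the raised function is represented by the following subspaces $E_1,\ldots,E_4$:
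\begin{align*}
\{1,2\}:&\quad\langle b_1,b_2\rangle,\ \langle b_3,b_4\rangle,\ \langle b_1,b_3\rangle,\ \langle b_2,b_4\rangle,\\
\{1,3\}:&\quad\langle b_1,b_4\rangle,\ \langle b_2,b_4\rangle,\ \langle b_2,b_1+b_3\rangle,\ \langle b_3,b_4\rangle.
\end{align*}
Make this replacement in each of the six exceptional terms of $f$. Then \eqref{eq:lp} and $f([4])\le1$ still hold. Approximating the coefficients from below by rationals and taking direct sums shows that $\rho\in\Rl$.
\end{IEEEproof}

In case (A), the linear sum-capacity is thus $\max_{\rho\in\Rl}\sum_vk_v\rho_v$ for every $m$. Now start from any of the 218 four-message problems, and let $s^*=\max_{\rho\in\Rc}\sum_vk_v\rho_v$. In case (A), the sum-capacity equals $s^*$. With unit links, it lies between
\[
2^ns^*\qquad\text{and}\qquad2^n\bigl(s^*+\sqrt n/2\bigr),
\]
because $\sum_v\sqrt{k_v}\le2\sqrt n$. The choice $f(K)=(|K|+1)/5$, $K\ne\emptyset$, shows that $s^*\ge n/5$ in this case. So the relative error is at most $5/(2\sqrt n)$.

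\begin{corollary}\label{cor:sym}
Let $m$ be arbitrary. Suppose that the centralized linear broadcast rate of the starting problem equals the size $\alpha$ of its largest acyclic set, as it does for every undirected perfect graph. In case (A) with all $p_v=p$, the symmetric capacity is
\[
\frac1{\alpha+1/p-1}.
\]
In case (B), we have $\beta=\alpha$, and $\beta_{\rm d}\to\alpha+1$ as $\min_vk_v\to\infty$.
\end{corollary}
\begin{IEEEproof}
Apply Lemma~\ref{lem:pad} with $\delta=(1/p-1)/\alpha$ to rank functions satisfying \eqref{eq:central} with rates tending to $1/\alpha$. This shows that the constant tuple $1/(\alpha+1/p-1)$ lies in $\Rl$. Conversely, list a largest acyclic set as $v_1,\ldots,v_\alpha$ so that no member knows an earlier one. For a constant tuple $\rho\in\Rc$, submodularity gives
\[
1\ge f(v_1)+\sum_{l\ge2}f(v_l|B_{v_l})\ge(1/p+\alpha-1)\rho .
\]
Theorem~\ref{thm:groups} now gives the symmetric capacity in case (A) and the limit in case (B). Finally, $\beta=\alpha$ because a central server can encode the sum of each clique, and the new problem contains the starting one.
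\end{IEEEproof}

\subsection{Comparison with Composite Coding}

\begin{theorem}\label{thm:gap}
Let the side information graph consist of disjoint cliques of size $k$, and let $1\le j\le k$. Call a set \emph{large} if it contains more than $j$ messages of some clique. Let $C$ be the total link capacity and $C'$ the total capacity of the large servers. Then the sum-rate of distributed composite coding is at most
\begin{equation}\label{eq:gap}
\bigl(2j-j^2/k+2\bigr)C+2nC'.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Since \eqref{eq:gap} is linear in the capacities, it suffices to treat one choice of $(P_i,\Delta_i)_{i\in[n]}$. Let $Q(i)$ be the clique of $i$, and list the receivers clique by clique.

Call $K$ \emph{foreign to $i$} if $i$ sees $K$ and $K\not\subseteq Q(i)$. Call a set seen by some receiver \emph{local} if it is contained in the first clique in which a receiver sees it. Every other seen set is foreign to the first receiver that sees it. For local $K$, let $u_K$ be the number of receivers in $K$ that see $K$. Put
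\[
\sigma_1=\sum_{K\text{ seen, not local}}S_K,\qquad
\sigma_2=\sum_{K\text{ local}}u_KS_K,\qquad
\sigma_3=\sum_{K\text{ foreign to some }i}S_K .
\]
We sum \eqref{eq:cc2} over $i$ for three choices of families $\mathcal M_i$.

First, order the receivers within each clique uniformly at random. Let $\mathcal M_i$ consist of the members of $\Kc_i$ that no earlier receiver sees. A server $J$ can appear on the right side only for the first $i$ with $J\in P_i$. Every seen nonlocal set belongs to some $\mathcal M_i$. A local set $K$ does so whenever the first receiver that sees it lies in $K$, which has probability at least $u_K/k$. Hence
\begin{equation}\label{eq:s1}
\sigma_1+\sigma_2/k\le C .
\end{equation}

Second, let $\mathcal M_i$ consist of the local sets that contain $i$ and are seen by $i$. If $J$ appears for $i$, then $i\in J$ and $Q(i)$ is the first clique in which a receiver uses $J$. So $J$ appears at most $j$ times, or at most $k$ times if it is large. Hence
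\begin{equation}\label{eq:s2}
\sigma_2\le jC+kC'.
\end{equation}

Third, let $\mathcal M_i$ consist of the sets foreign to $i$ and to no earlier receiver. Once $J$ has appeared for $i$, only its subsets inside $Q(i)$ remain available. A second appearance must be for a receiver of another clique, and all these subsets are foreign to that receiver. So $J$ appears at most twice, and $\sigma_3\le2C$.

Now sum \eqref{eq:cc1} over $i$ with the disjoint sets $L_i=\Delta_i\setminus\bigcup_{i'\text{ before }i}\Delta_{i'}$. The left sides add up to $R([n])$. On the right, large sets contribute at most $C'$ for each $i$, by \eqref{eq:cc2}.

If a set $K$ that is not large first appears for $i$, then $K\setminus\Delta_i\subseteq Q(i)$. Each later appearance uses a different element of $K\setminus\Delta_i$, so $K$ appears at most $j+1$ times. A local set $K$ appears at most $u_K$ times for receivers of its own clique, since $L_i\cap Q(i)\subseteq\{i\}$. It appears for at most one receiver $i$ of another clique, since then $K\subseteq\Delta_i$, and in that event it is foreign to $i$. Therefore
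\[
R([n])\le j\sigma_1+\sigma_2+\sigma_3+nC'.
\]
By \eqref{eq:s1} and \eqref{eq:s2}, $j\sigma_1+\sigma_2\le jC+(1-j/k)\sigma_2\le(2j-j^2/k)C+kC'$. Since $k\le n$, this proves \eqref{eq:gap}.
\end{IEEEproof}

\begin{example}
Take $k$ disjoint cliques of size $k$, so that $n=k^2$. In case (A) with all $j_v=1$, Theorem~\ref{thm:gap} limits composite coding to a sum-rate of $4$. Corollary~\ref{cor:sym} achieves $k^2/(2k-1)>\sqrt n/2$. The ratio exceeds $\sqrt n/8$.

With unit links and large $k$, take $j=\lceil k/2+k^{2/3}\rceil$. Hoeffding's inequality gives $C'\le2^nk\exp(-2k^{1/3})$, so composite coding achieves at most $(3/4+o(1))k2^n$. Corollary~\ref{cor:one} achieves $2^nk^2/(k+1)=(1-o(1))k2^n$. Thus the sum-rate optimality of composite coding with equal links, established for four messages in \cite{LSAK17,LSAK20}, does not extend to all $n$.
\end{example}

Three questions remain open here. We do not know whether Corollary~\ref{cor:one} holds for nonlinear centralized codes. We have not determined the sum-capacity for disjoint cycles of different lengths. Finally, in case (B) of Theorem~\ref{thm:groups} our bounds agree only to first order in the group sizes.

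\end{document}
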